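\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xt}{\tilde{x}}

\title{\LARGE \bf On Event Triggered Tracking: A Short Proof with a Single Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tallapragada and Chopra on event-triggered tracking. The setting is theirs: locally Lipschitz dynamics and feedback, a global Lyapunov function for the tracking error under continuous feedback, and a bounded reference whose input is bounded and has a bounded derivative. The theorem says that their triggering condition makes the tracking error uniformly ultimately bounded and keeps the inter-execution times above a positive constant, which depends on the size of the initial error. We compare the Lyapunov function with a falling line, clipped to the band of levels on which the trigger enforces a decrease. This one comparison gives boundedness, the ultimate bound and a settling time, and a standard speed estimate then separates the executions. If the reference input is only bounded and piecewise continuous, the ultimate bound persists and the executions still do not accumulate. The two inter-execution theorems of Tallapragada and Chopra for small inputs or small jumps also follow, provided the weights in the trigger are kept non-increasing, as they suggest. An example shows that this proviso cannot simply be dropped.
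\end{abstract}

\section{Introduction}

A periodic controller recomputes its output whether or not anything has changed. An event-triggered controller waits until its stored data have drifted far enough from the current data. This saves computation, but it couples two questions in the analysis. The state must be bounded before the executions can be shown to be well separated, and the executions must not accumulate if the long-term behavior of the state is to make sense.

Tabuada \cite{tabuada} settled both questions for the stabilization of systems that are input-to-state stable (ISS) with respect to measurement errors. Tallapragada and Chopra \cite{TC} did so for trajectory tracking, with no ISS assumption. Their trigger weights the measurement error by Lipschitz constants that change from sample to sample, each valid only on its own sublevel set of the Lyapunov function. Their proof first confines the solution to that set between executions. It then deduces a decrease of the Lyapunov function, the invariance of a family of sublevel sets and, assuming that executions do not accumulate, entry into the smallest one. Finally, it excludes accumulation by solving a differential inequality for the norm of the measurement error.

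For triggers with a positive threshold, a shorter form of the last step is well known: divide the threshold by a bound on the speed. See De Persis, Sailer and Wirth \cite{DSW}, or \cite{ROKJ} for a recent instance. The closest later argument known to us is that of Rajan and Tallapragada \cite[Lemma 5 and Theorem 7]{RT}. It uses such a speed bound, but it assumes a global ISS Lyapunov function, so local weights do not arise. It also treats invariance and convergence separately, one before and one after the inter-execution estimate.

The \textbf{main contribution} here is a proof of \cite[Theorem 1]{TC}, for the same trigger and with the same ultimate bound, in which one comparison replaces the chain of invariance and convergence arguments. The barrier is a falling line clipped at two levels. Below the upper level the current weights are valid, and above the lower level the trigger is switched on. The Lyapunov inequality is therefore available wherever the solution touches the barrier, and it is needed nowhere else. In particular, the validity of the weights along the solution need not be proved first. With the speed bound, no differential inequality has to be solved, and a single estimate serves for all three classes of reference inputs in \cite{TC}.

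Arguing at a point of contact is classical \cite[\S 9]{walter}. Decreasing barriers for a Lyapunov function are also familiar in event-triggered design, where they are built into the trigger \cite{WL,OC}. What we add is the clipped barrier as a means of analyzing the unchanged trigger of \cite{TC}.

Section \ref{sec:problem} fixes the notation, and Section \ref{sec:trigger} recalls the assumptions and the trigger. The proofs are in Section \ref{sec:main}. Section \ref{sec:example} contains an example concerning discontinuous inputs, and Section \ref{sec:conc} concludes.

\section{Problem statement and notation}
\label{sec:problem}

The plant and the reference system are
\begin{equation*}
\dot{x} = f(x,u), \qquad \dot{x}_d = f_r(x_d,v), \qquad x, x_d \in \mathbb{R}^n, \ u \in \mathbb{R}^m, \ v \in \mathbb{R}^q .
\end{equation*}
Put $\xt \triangleq x - x_d$ and $\xi \triangleq [\xt; x_d; v]$, where semicolons stack column vectors. A feedback law $\gamma(\xi)$ is executed at times $t_0 < t_1 < \cdots$, so that $u = 0$ on $[0,t_0)$ and $u = \gamma(\xi(t_i))$ on $[t_i,t_{i+1})$. On the latter interval,
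\begin{equation}
\dot{\xt} = g(\xi, \xi(t_i)), \quad \text{where} \quad g(\xi,\xi') \triangleq f(\xt + x_d, \gamma(\xi')) - f_r(x_d,v).
\label{eqn:sys}
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm and $|\cdot|$ for the componentwise absolute value. Time derivatives of solutions are right derivatives.

Given a bound $R$ on $\norm{\xt(0)}$, we want a time after which $\xt$ stays in a prescribed ball, and a positive lower bound on $t_{i+1} - t_i$. Both must be uniform over these initial errors and over the admissible references.

\section{Assumptions and the event-triggering condition}
\label{sec:trigger}

The material of this section comes from \cite{TC}. Fix a class of admissible references $(x_d,v)$. The \textbf{assumptions} are as follows.
\begin{enumerate}[label={\textbf{(A\arabic*)}}]
\item There are a $C^1$ function $V$ and class $\mathcal{K}_\infty$ functions\footnote{That is, increasing continuous bijections of $[0,\infty)$.} $\alpha_1, \alpha_2, \alpha_3$ such that, for every $\xt$ and every admissible value of $(x_d,v)$,
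\begin{equation*}
\alpha_1(\norm{\xt}) \leq V(\xt) \leq \alpha_2(\norm{\xt}), \qquad \nabla V(\xt)^T g(\xi,\xi) \leq -\alpha_3(\norm{\xt}).
\end{equation*}
\item Each of $f$, $f_r$ and $\gamma$ is locally Lipschitz.
\item The reference satisfies $\norm{[x_d;v]} \leq d$ on $[0,\infty)$, and its input $v$ is piecewise continuous.
\item The input $v$ is differentiable, with $\norm{\dot{v}} \leq c$.
\end{enumerate}
The further condition $f(0,\gamma(0)) = f_r(0,0)$ of \cite{TC} will not be needed. In (A3), $v$ has one-sided limits everywhere, and we take it right-continuous so that the minimum defining the trigger is attained.

For $\rho \geq 0$, consider the compact set
\begin{equation*}
S(\rho) \triangleq \{ \xi : V(\xt) \leq \alpha_2(\rho), \ \norm{[x_d;v]} \leq d \}.
\end{equation*}
Let $L(\rho) \in \mathbb{R}^{2n+q}$ be any vector of positive weights, non-decreasing in $\rho$, such that
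\begin{equation}
\norm{g(\xi,\xi') - g(\xi,\xi)} \leq L(\rho)^T |\xi' - \xi| \quad \text{for all } \xi, \xi' \in S(\rho).
\label{eqn:L}
\end{equation}
Such weights exist by (A2). The last $q$ entries of $L(\rho)$, which act on $v$, form the vector $M(\rho)$. Let $\beta$ be any continuous function with $\beta(s) \geq \max_{\norm{w} \leq s} \norm{\nabla V(w)}$. It is positive for $s > 0$, since $V$ is not constant near the origin. Fix $\sigma \in (0,1)$ and $r > 0$, and put
\begin{equation*}
\theta(s) \triangleq \frac{\sigma \alpha_3(s)}{\beta(s)}, \qquad a \triangleq (1-\sigma)\alpha_3(r).
\end{equation*}

The \textbf{triggering condition} is
\begin{equation}
\begin{aligned}
t_0 &= \min \{ t \geq 0 : \norm{\xt(t)} \geq r \}, \\
t_{i+1} &= \min \{ t \geq t_i : \norm{\xt(t)} \geq r \ \text{ and } \ L(\rho_i)^T |\xi(t) - \xi(t_i)| \geq \theta(\norm{\xt(t)}) \},
\end{aligned}
\label{eqn:trig}
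\end{equation}
where $\rho_i = \norm{\xt(t_i)}$. To cover the variant in \cite[Remark 1]{TC} as well, we allow the controller to keep $\rho_i = \rho_{i-1}$ instead at any execution $i \geq 1$. In either case $\rho_i \geq r$. We speak of \emph{non-increasing weights} if $L(\rho_i) \leq L(\rho_{i-1})$ componentwise for all $i \geq 1$, as happens when the smaller of the two radii is always chosen.

An empty set in \eqref{eqn:trig} gives the value $\infty$ and ends the sequence. We have $t_{i+1} > t_i$, because the weighted error vanishes at $t_i$ and the threshold does not. Write $t_\infty \triangleq \sup_i t_i$, so that the executions accumulate exactly when $t_\infty < \infty$.

Abbreviate $V(\xt(t))$ to $V(t)$. The trigger is designed so that, if $V(t_i) \leq \alpha_2(\rho_i)$ and $s \in [t_i,t_{i+1})$, then
\begin{equation}
\alpha_2(r) \leq V(s) \leq \alpha_2(\rho_i) \quad \Longrightarrow \quad \dot{V}(s) < -a.
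\label{eqn:band}
\end{equation}
Indeed, the upper bounds put $\xi(t_i)$ and $\xi(s)$ in $S(\rho_i)$, so \eqref{eqn:L} applies. The lower bound gives $\norm{\xt(s)} \geq r$, so it is the threshold condition in \eqref{eqn:trig} that fails at $s$. Hence, at time $s$,
\begin{equation*}
\dot{V} \leq -\alpha_3(\norm{\xt}) + \beta(\norm{\xt}) \, L(\rho_i)^T |\xi - \xi(t_i)| < -(1-\sigma)\alpha_3(\norm{\xt}) \leq -a.
\end{equation*}

\section{Ultimate boundedness and separation of the execution times}
\label{sec:main}

We use one standard fact about differential equations \cite[Chapter 3]{khalil}: for constant $u$ and locally Lipschitz $f$, the equation $\dot{x} = f(x,u)$ has a unique maximal forward solution from each initial state, and this solution is global if it is bounded. The next lemma contains the whole stability analysis.

\begin{lemma}
\label{lem:barrier}
Assume (A1)--(A3), and let $R \geq r$ and $\norm{\xt(0)} \leq R$. Then the solution of \eqref{eqn:sys}, \eqref{eqn:trig} exists on $[0,t_\infty)$, and there
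\begin{equation}
V(t) \leq b(t) \triangleq \max \{ \alpha_2(r), \ \alpha_2(R) - at \}.
\label{eqn:barrier}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Before $t_0$ we have $\norm{\xt} < r$, so the solution exists and \eqref{eqn:barrier} holds. For finite $t_i$, clip the barrier from above:
\begin{equation*}
b_i(t) \triangleq \min \{ b(t), \ \alpha_2(\rho_i) \}.
\end{equation*}
This function is $a$-Lipschitz and takes its values in the band $[\alpha_2(r), \alpha_2(\rho_i)]$. Since $t_0 = 0$ or $\norm{\xt(t_0)} = r$, we have $V(t_0) \leq b_0(t_0)$.

Assume inductively that $V(t_i) \leq b_i(t_i)$, and suppose that the solution reaches $V(t) > b_i(t)$ at a time $t_i < t \leq t_{i+1}$. Let $s$ be the last time in $[t_i,t]$ at which $V \leq b_i$. Then $s < t$ and $V(s) = b_i(s)$, so \eqref{eqn:band} gives $\dot{V}(s) < -a$. But for $0 < h \leq t - s$,
\begin{equation*}
V(s+h) - V(s) > b_i(s+h) - b_i(s) \geq -ah,
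\end{equation*}
which gives $\dot{V}(s) \geq -a$, a contradiction.

Thus $V \leq b_i \leq b$ up to $t_{i+1}$. This keeps $x = \xt + x_d$ bounded, so the solution does not cease to exist earlier. If $t_{i+1}$ is finite, then $V(t_{i+1})$ is at most each of $b(t_{i+1})$, $\alpha_2(\rho_i)$ and $\alpha_2(\norm{\xt(t_{i+1})})$. It is therefore at most $b_{i+1}(t_{i+1})$, which completes the induction.
\end{IEEEproof}

To state the theorem, we attach three constants to $R \geq r$. Let
\begin{equation*}
\mu \triangleq \alpha_1^{-1}(\alpha_2(R)) \geq R, \qquad \Delta \triangleq \min_{r \leq s \leq \mu} \theta(s) > 0,
\end{equation*}
and let $F > 0$ bound the continuous function $\norm{[g(\xi,\xi'); f_r(x_d,v)]}$ on the compact set $S(R) \times S(R)$. The following is \cite[Theorem 1]{TC}, with explicit constants.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A4), and let $R \geq r$ and $\norm{\xt(0)} \leq R$. Then the solution of \eqref{eqn:sys}, \eqref{eqn:trig} exists on $[0,\infty)$, satisfies $\norm{\xt} \leq \mu$ throughout, and
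\begin{equation}
\norm{\xt(t)} \leq r_1 \triangleq \alpha_1^{-1}(\alpha_2(r)) \quad \text{for all } t \geq \frac{\alpha_2(R) - \alpha_2(r)}{a}.
\label{eqn:uub}
\end{equation}
Moreover, any two consecutive execution times satisfy
\begin{equation}
t_{i+1} - t_i \geq \frac{\Delta}{\norm{L(\mu)} (F + c)} > 0.
\label{eqn:dwell}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:barrier}, $\xi$ stays in $S(R)$ on $[0,t_\infty)$. So every $\norm{\xt(t_i)}$ and every $\rho_i$ lies in $[r,\mu]$, and from $t_0$ on the vector $[\xt;x_d]$ moves at speed at most $F$. For finite $t_{i+1}$, the trigger therefore gives
\begin{equation}
\Delta \leq L(\rho_i)^T |\xi(t_{i+1}) - \xi(t_i)| \leq \norm{L(\mu)} F \, (t_{i+1} - t_i) + \norm{M(\rho_i)} \, \norm{v(t_{i+1}) - v(t_i)}.
\label{eqn:key}
\end{equation}
By (A4), the last term is at most $\norm{L(\mu)} \, c \, (t_{i+1} - t_i)$. This proves \eqref{eqn:dwell}, so $t_\infty = \infty$. The bounds on $\xt$ now follow from $\alpha_1(\norm{\xt(t)}) \leq b(t)$.
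\end{IEEEproof}

This finishes the proof of the main theorem. Inequality \eqref{eqn:key} was obtained without (A4), so it also handles inputs with jumps. For a uniform inter-execution bound we use the following weaker assumption.
\begin{enumerate}[label={\textbf{(A\arabic*)}},start=5]
\item There are $c, J \geq 0$ and $T_v \in (0,\infty]$ such that $\norm{v(t) - v(s)} \leq c|t-s| + J$ whenever $|t-s| \leq T_v$.
\end{enumerate}

\begin{theorem}
\label{thm:jumps}
Assume (A1)--(A3), and let $R \geq r$ and $\norm{\xt(0)} \leq R$.
\begin{enumerate}[label=(\roman*)]
\item The executions do not accumulate. The solution exists on $[0,\infty)$ and satisfies $\norm{\xt} \leq \mu$ and \eqref{eqn:uub}.
\item Put $\bar{M} = \norm{M(R)}$ for non-increasing weights, and $\bar{M} = \norm{M(\mu)}$ otherwise. If (A5) holds and $\bar{M} J < \Delta$, then consecutive execution times satisfy
\begin{equation*}
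t_{i+1} - t_i \geq \min \bigg\{ T_v, \ \frac{\Delta - \bar{M} J}{\norm{L(\mu)}(F+c)} \bigg\} > 0.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) If $t_\infty < \infty$, then $t_{i+1} - t_i \to 0$ and $v(t_i)$ tends to the left limit of $v$ at $t_\infty$. As $\norm{M(\rho_i)} \leq \norm{M(\mu)}$, the right side of \eqref{eqn:key} tends to zero, contrary to $\Delta > 0$. So Lemma \ref{lem:barrier} applies on $[0,\infty)$.

(ii) Since $\rho_0 \leq R$ and $\rho_i \leq \mu$, we have $\norm{M(\rho_i)} \leq \bar{M} \leq \norm{L(\mu)}$ in both cases. If $t_{i+1}$ is finite and $t_{i+1} - t_i \leq T_v$, then \eqref{eqn:key} and (A5) give $\Delta \leq \norm{L(\mu)}(F+c)(t_{i+1} - t_i) + \bar{M} J$.
\end{IEEEproof}

\begin{remark}
\label{rem:others}
For non-increasing weights, Theorem \ref{thm:jumps} contains the other two theorems of \cite{TC} with their smallness conditions unchanged, our $R$ being their $R_0$. Their Theorem 2 assumes $\norm{v} \leq d_v$ and is the case $c = 0$, $J = 2d_v$, $T_v = \infty$. Their Theorem 3 assumes $\norm{v(t) - v(s)} \leq c|t-s| + \lceil |t-s|/T_v \rceil J_v$ and follows with $J = J_v$. If the weights are recomputed at every execution, our smallness condition has $M(\mu)$ where theirs has $M(R)$. Section \ref{sec:example} shows that $M(R)$ is then insufficient. By part (i), the ultimate bound itself needs no smallness condition.
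\end{remark}

\begin{remark}
The statement of \cite[Theorem 1]{TC} asks only for a positive inter-execution bound. Its proof gives a logarithmic expression, which can be larger than \eqref{eqn:dwell}. That refinement can be appended here by the calculation in \cite{TC}. Let $P > 0$ bound $\norm{g(\xi,\xi)} + \norm{f_r(x_d,v)}$ on $S(R)$. The inequality $V \leq b_i$ keeps $\xi$ in $S(R) \cap S(\rho_i)$ between $t_i$ and $t_{i+1}$. There, under (A4), the error $e = \xi(t_i) - \xi$ satisfies $\norm{\dot{e}} \leq P + c + \norm{L(\rho_i)} \norm{e}$ by \eqref{eqn:L}. Gronwall's inequality and the first inequality in \eqref{eqn:key} then give $t_{i+1} - t_i \geq \norm{L(\rho_i)}^{-1} \log(1 + \Delta/(P+c))$.
\end{remark}

\section{An example with a discontinuous input}
\label{sec:example}

This example is not used in the proofs. It explains the two values of $\bar{M}$ in Theorem \ref{thm:jumps}: the norm of $\xt$ can rise while $V$ falls, so recomputed weights can exceed $L(R)$. Take $\rho_i = \norm{\xt(t_i)}$ for all $i$, $n = m = 2$, $q = 1$, $r = R = d = 1$, and
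\begin{equation*}
f(x,u) = Ax + u, \quad f_r(x_d,v) = Ax_d, \quad \gamma \equiv 0, \quad x_d \equiv 0, \quad A = \begin{bmatrix} -1 & 4 \\ 0 & -1 \end{bmatrix}.
\end{equation*}
Then $\dot{\xt} = A\xt$ regardless of the executions, and every positive non-decreasing $L$ satisfies \eqref{eqn:L}. Assumption (A1) holds with $V = \xt^T H \xt$, where $A^T H + HA = -I$, and $\alpha_3(s) = s^2$. With $\beta(s) = 2\norm{H}s$, the threshold $\theta$ is increasing.

Let $z = [1;1]/\sqrt{2}$ and $y(t) = \exp(At) z$. Since $z^T A z = 1$, there is $h > 0$ such that $\norm{y}$ is strictly increasing on $[-h,2h]$. Set the first four entries of $L$ equal to a constant $k$, and let $\eta > 0$ be the first time $t \geq 0$ at which
\begin{equation*}
k \big( |y_1(t) - z_1| + |y_2(t) - z_2| \big) \geq \theta(\norm{y(t)}).
\end{equation*}
We take $k$ so large that this inequality holds at $t = h$, and thus $\eta \leq h$. As $\norm{y(\eta)} > 1$, we can choose a positive non-decreasing $M$ with
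\begin{equation*}
2M(1) < \Delta, \qquad M(\norm{y(\eta)}) \geq \theta(\mu).
\end{equation*}
Let $v$ be the unit step at time $h + \eta$. With $d_v = J_v = 1$, the hypotheses of Theorems 2 and 3 of \cite{TC} hold.

For $0 < \varepsilon < h$, start from $\xt(0) = y(\varepsilon - h)$, which has norm less than $R$. Then $t_0 = h - \varepsilon$, $t_1 = h + \eta - \varepsilon$ and $\rho_1 = \norm{y(\eta)}$. The step occurs at time $t_1 + \varepsilon$, when $\norm{\xt} = \norm{y(\eta + \varepsilon)} \in (1,\mu]$. Its contribution $M(\rho_1) \geq \theta(\mu)$ triggers an execution unless one has already occurred since $t_1$. Hence $t_2 - t_1 \leq \varepsilon$. Even for this one fixed reference, no positive inter-execution bound holds over all $\norm{\xt(0)} \leq R$.

\section{Conclusions}
\label{sec:conc}

Under (A1)--(A4), the tracking theorem of Tallapragada and Chopra follows from two inequalities. The barrier \eqref{eqn:barrier} comes from one contact argument and gives both the transient bound and the ultimate bound. The estimate \eqref{eqn:key} says that each execution requires a fixed amount of motion. Without (A4), the same two inequalities give ultimate boundedness and exclude accumulation, and under (A5) with small enough jumps they give a uniform inter-execution bound. The constants are worst-case values over $S(R)$, and we have not tried to make them sharp.

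\end{document}
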